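# CHOICE OF KERNEL ORDER BY CROSS VALIDATION: A SECOND-MOMENT PROOF

Claude

*Autonomous unpublished manuscript*

Hall and Marron showed that, for a bounded density and bandwidths not exceeding $(\log n)^{-4(1+\varepsilon)}$, cross validation selects the bandwidth and the order of their kernels in an almost surely optimal way. A short proof of this theorem is given, covering all orders $0<p\le\infty$ and their integrable kernel of infinite order. Each of the estimators is a mixture of sinc kernel estimators, and these can be controlled by two variance bounds and Doob's inequality.

*Key words and phrases.* Cross validation, kernel order, martingale, nonparametric density estimation, sinc kernel.

**1. Introduction.** For a fixed kernel, least-squares cross validation is known to select an asymptotically optimal bandwidth; see Hall (1983), Stone (1984) and Nolan and Pollard (1987). Hall and Marron (1988, Theorem 4.1) proved that it can select the order of the kernel at the same time. The difficulty is to approximate the integrated squared error, with probability 1, uniformly in both parameters.

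Hall and Marron place a fine net on the parameter set and show that a large error at any one point has probability smaller than every power of $n^{-1}$. This takes moments of order $\log n$, the inequalities of Rosenthal and Burkholder, and an estimate of the constant in the former. Very large orders and very small bandwidths require further arguments. Later work on kernel selection uses exponential inequalities for degenerate $U$-statistics. Lerasle, Magalhães and Reynaud-Bouret (2015) treat finite collections of kernels in this way. Closest to the present paper is Dalelane (2005), who combines such an inequality with Haar expansions to treat kernels whose Fourier transforms are monotone in $|t|$ and supported in $[-n,n]$.

Our purpose is to show that second moments suffice. Two observations are used. First, a kernel with a monotone Fourier transform is a mixture of sinc kernels. Bounds for the sinc kernel therefore pass to all orders at once, by integration. Second, the sinc kernel need only be examined at the frequencies $1^4,2^4,3^4,\ldots$, and sample sizes can be taken in dyadic blocks. These sets are so sparse that variance bounds can be summed over them. There is no net of kernels, no exponential inequality, and no separate case for any bandwidth or order.

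Several ingredients are borrowed. The Fourier form of the problem, and its division into a linear term and a quadratic martingale, are those of Hall and Marron (1988). Reducing monotone weights to partial sums, and then applying a second-moment maximal inequality, goes back to work on regression by Speckman (1985) and Li (1986); see also Kneip (1994). Dyadic blocking is classical. Our contribution is to combine these devices so as to obtain the almost sure theorem on its full range.

Section 2 fixes notation. Section 3 states a uniform approximation, and Section 4 states the optimality theorem that follows from it. Both are proved in Section 5.

**2. The setting.** Let $X_1,X_2,\ldots$ be independent, with density $f\le M<\infty$ and characteristic function $\phi$. Integrals written without limits are over $0<t<\infty$.

By a *filter* we mean a nonincreasing integrable function $\kappa:(0,\infty)\to[0,1]$ that is not identically zero. It defines the estimator

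$$\hat f(x)\equiv n^{-1}\sum_{j=1}^n G(x-X_j),\qquad G(x)\equiv\pi^{-1}\int\cos(tx)\,\kappa(t)\,dt .$$

The estimators of Hall and Marron, with bandwidth $h$ and kernel $K_p$ of order $p$, sinc kernel $K_\infty$ or integrable infinite-order kernel $L$, have the respective filters

$$\exp\{-(ht)^p\}\quad(0<p<\infty),\qquad 1_{\{ht<1\}},\qquad \min\{1,\,2(1-ht)_+\}. \tag{2.1}$$

Write $\hat f_i$ for the estimator computed without $X_i$, and put

$$\mathrm{ISE}\equiv\int_{\mathbb R}(\hat f-f)^2,\qquad \mathrm{MISE}\equiv E(\mathrm{ISE}),\qquad \mathrm{CV}\equiv\int_{\mathbb R}\hat f^{\,2}-2n^{-1}\sum_{i=1}^n\hat f_i(X_i).$$

All three will be compared by means of

$$R\equiv n^{-1}\int\kappa^2+\eta(\kappa),\qquad\text{where}\quad \eta(\kappa)\equiv\int(1-\kappa)^2|\phi|^2 .$$

Throughout, $\varepsilon>0$ is fixed, $n\ge3$ and $\ell\equiv(\log n)^{1+\varepsilon}$.

**3. ISE analysis.** The accuracy of the comparison depends on the filter only through

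$$\rho\equiv \frac{S^{3/4}\log n}{\int\kappa^2},\qquad\text{where}\quad S\equiv\ell^4+\int\kappa .$$

THEOREM 3.1. *Assume $f$ is bounded. There are finite random variables $C$ and $c_3,c_4,\ldots$, not depending on $\kappa$, such that with probability* 1,

$$|\pi\,\mathrm{MISE}-R|+|\pi\,\mathrm{ISE}-R|+|\mathrm{CV}-c_n-\mathrm{ISE}|\le C\rho^{1/2}R \tag{3.1}$$

*for all $n\ge3$ and all filters $\kappa$ with $\rho\le1$.*

REMARK 3.1. For a fixed kernel from (2.1) and $h\le\ell^{-4}$, the size of $\rho$ is $h^{1/4}\log n$. This explains the fourth power in (4.1) below. We do not claim that this power is best possible.

REMARK 3.2. The corresponding relative error in Dalelane (2005, Section 4) is of order $(\log n)^{5/2}(n\,\mathrm{MISE})^{-1/2}$. When $\varepsilon$ is small, that bound need not tend to zero at the upper end of (4.1).

**4. Cross validation.** Let $\mathscr K_n$ be any nonempty set of filters of the forms (2.1), with

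$$0<h\le(\log n)^{-4(1+\varepsilon)}. \tag{4.1}$$

Let $\mathrm{ISE}^*$ and $\mathrm{MISE}^*$ be the infima of ISE and MISE over $\mathscr K_n$. Let $\mathrm{ISE}^+$ be the value of ISE at a minimizer of CV over $\mathscr K_n$. Any filter in $\mathscr K_n$ whose CV is within $n^{-1}$ of the infimum may be used instead, so the infimum need not be attained.

THEOREM 4.1. *Assume $f$ is bounded. Then, with probability* 1,

$$\mathrm{ISE}^+/\mathrm{ISE}^*\to1\qquad\text{and}\qquad \mathrm{ISE}^*/\mathrm{MISE}^*\to1 ,$$

*and both ratios are $1+O\{(\log n)^{-\varepsilon/4}\}$.*

REMARK 4.1. Theorem 4.1 of Hall and Marron (1988) is obtained by letting $\mathscr K_n$ consist of the $K_p$ filters, the $K_\infty$ filters or the $L$ filters satisfying (4.1). Their statement mentions all $p>0$, while their proof is written for $2\le p\le\infty$. Both ranges are covered here, as is a simultaneous choice among $K_p$, $K_\infty$ and $L$.

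REMARK 4.2. The two limits hold, by the same proof, for any sets of filters on which $\rho\to0$ uniformly. Kernels whose Fourier transforms are not monotone in $|t|$ lie outside the method.

**5. Proofs.** Besides Parseval's identity and the Cauchy–Schwarz inequality, we need Doob's inequality: a square-integrable martingale $\{U_n\}$ satisfies $E\max_{n\le N}U_n^2\le4EU_N^2$. The letter $C$ denotes finite quantities that may depend on $f$, $\varepsilon$ and the sample path, but not on $n$, $\kappa$, or the variables $m$ and $T$ below.

PROOF OF THEOREM 3.1. *Step 1: Reduction to two terms.* Put

$$\hat\phi(t)\equiv n^{-1}\sum_{j=1}^n e^{itX_j},\qquad \xi_j(t)\equiv e^{itX_j}-\phi(t),\qquad \Delta\equiv\hat\phi-\phi=n^{-1}\sum_{j=1}^n\xi_j ,$$

and $V_0\equiv\pi n^{-1}\sum_{j=1}^n\{f(X_j)-Ef(X_j)\}$. For a filter $w$ define

$$Q(w)\equiv\int w\,(|\Delta|^2-n^{-1}),\qquad V(w)\equiv V_0-\int w\,\mathrm{Re}(\phi\bar\Delta).$$

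By Parseval's identity, and since $\sum_{i\ne j}\cos\{t(X_i-X_j)\}=n^2|\hat\phi(t)|^2-n$,

$$\pi\,\mathrm{ISE}=\int|\kappa\hat\phi-\phi|^2,\qquad \pi\,\mathrm{CV}=\int\kappa^2|\hat\phi|^2-\frac{2n}{n-1}\,W,$$

where

$$W\equiv\int\kappa\,(|\hat\phi|^2-n^{-1})=Q(\kappa)+2V_0-2V(\kappa)+\int\kappa|\phi|^2 .$$

Expand the squares, use $E|\Delta|^2=n^{-1}(1-|\phi|^2)$, and define $c_n$ by $\pi c_n\equiv-2V_0-\int|\phi|^2$. This gives

$$\begin{aligned}
\pi\,\mathrm{MISE}-R&=-n^{-1}\int\kappa^2|\phi|^2,\\
\pi\,\mathrm{ISE}-R&=Q(\kappa^2)+2V(\kappa)-2V(\kappa^2),\\
\pi(\mathrm{CV}-c_n-\mathrm{ISE})&=2V(\kappa)-2Q(\kappa)-2W/(n-1).
\end{aligned}$$

Both $|V_0|$ and $\int|\phi|^2$ are at most $\pi M$. It therefore suffices to prove that

$$n^{-1}+|Q(w)|+|V(w)|\le C\rho^{1/2}R\qquad\text{for } w=\kappa \text{ and } w=\kappa^2. \tag{5.1}$$

*Step 2: The sinc kernel on a grid.* For $T\ge0$ put

$$B_T\equiv\int_T^\infty|\phi|^2,\qquad V_T\equiv V_0-\int_0^T\mathrm{Re}(\phi\bar\Delta),\qquad D_T\equiv\sum_{1\le i<j\le n}\int_0^T\mathrm{Re}(\xi_i\bar\xi_j).$$

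We claim that $nV_T$ and $D_T$ are martingales in $n$, with

$$E(nV_T)^2\le\pi M nB_T,\qquad ED_T^2\le\pi Mn^2T. \tag{5.2}$$

Indeed, let $g_a(x)\equiv\mathrm{Re}\int_0^Ta(t)e^{-itx}\,dt$ for bounded $a$. Parseval's identity gives

$$\int_{\mathbb R}g_a^2=\pi\int_0^T|a|^2,\qquad \int_{\mathbb R}(\pi f-g_\phi)^2=\pi B_T ,$$

and $\mathrm{var}\,g(X_j)\le M\int_{\mathbb R}g^2$ for every square-integrable $g$. Now $nV_T$ is the centered sum of the variables $(\pi f-g_\phi)(X_j)$, which proves the claim for $nV_T$. Given $X_1,\ldots,X_{j-1}$, the $j$th increment of $D_T$ is $g_a(X_j)$ minus its conditional mean, where $a=\sum_{i<j}\xi_i$. Its variance is thus at most $\pi M\,E\int_0^T|a|^2\le\pi MjT$, and summing over $j$ proves the claim for $D_T$.

For integers $k,m\ge1$, let

$$Y_{k,m}\equiv\max_{2^{k-1}<n\le2^k}\left(\frac{nV_{m^4}^2}{B_{m^4}}+\frac{D_{m^4}^2}{n^2m^4}\right),$$

with $0/0\equiv0$. By (5.2) and Doob's inequality, $EY_{k,m}\le24\pi M$. Hence

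$$E\sum_{k,m\ge1}\frac{Y_{k,m}}{(m+k^{1+\varepsilon})^2}\le24\pi M\sum_{k\ge1}k^{-1-\varepsilon}<\infty .$$

With probability 1 the double series is finite, and so its terms are bounded. Since $k\le3\log n$ when $2^{k-1}<n$, we conclude that for all $n\ge3$ and $m\ge1$,

$$nV_{m^4}^2\le CB_{m^4}(m+\ell)^2,\qquad |D_{m^4}|\le Cnm^2(m+\ell). \tag{5.3}$$

Fix a sample path on which (5.3) holds. The rest of the proof is deterministic.

*Step 3: The sinc kernel at every frequency.* Define

$$A_T\equiv n\int_0^T|\Delta|^2=n^{-1}\sum_{j=1}^n\int_0^T|\xi_j|^2+2n^{-1}D_T .$$

By the Cauchy–Schwarz inequality, each $\int_0^T|\xi_j|^2$ is within $2(TB_0)^{1/2}+B_0$ of $T$. So (5.3) gives $|A_{m^4}-m^4|\le C(m+\ell)^3$, and this is trivially true for $m=0$ as well.

Given $T\ge0$, choose $m$ with $(m-1)^4\le T<m^4$, and put $s\equiv(T+\ell^4)^{1/4}\ge1$. Then $m+\ell\le3s$ and $m^4-(m-1)^4\le4m^3$, so both $A_{(m-1)^4}$ and $A_{m^4}$ are within $Cs^3$ of $T$. So is $A_T$, which lies between them. By the Cauchy–Schwarz inequality again,

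$$n(V_T-V_{m^4})^2\le B_T\,(A_{m^4}-A_T)\le CB_Ts^3 .$$

Combining this with (5.3) and $B_{m^4}\le B_T$, we have for all $T\ge0$,

$$|A_T-T|\le C(T+\ell^4)^{3/4},\qquad nV_T^2\le CB_T(T+\ell^4)^{3/4}. \tag{5.4}$$

*Step 4: Mixing.* Let $w$ be $\kappa$ or $\kappa^2$. For $0<u<1$ the set $\{t:w(t)>u\}$ is an interval starting at 0, of length $T(u)$, say. Since

$$w=\int_0^11_{\{w>u\}}\,du,\qquad (1-w)^2=\int_0^12(1-u)1_{\{w\le u\}}\,du,$$

Fubini's theorem gives

$$nQ(w)=\int_0^1\{A_{T(u)}-T(u)\}\,du,\qquad V(w)=\int_0^1V_{T(u)}\,du,\qquad \eta(w)=\int_0^12(1-u)B_{T(u)}\,du .$$

Moreover $uT(u)\le\int w\le\int\kappa$, so that $T(u)+\ell^4\le S/u$. Therefore, by (5.4),

$$n|Q(w)|\le CS^{3/4}\int_0^1u^{-3/4}\,du\le CS^{3/4},$$

and, by (5.4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
nV(w)^2&\le CS^{3/4}\int_0^1(1-u+n^{-1})B_{T(u)}\,du\ \int_0^1\frac{u^{-3/4}\,du}{1-u+n^{-1}}\\
&\le CS^{3/4}\{\eta(w)+n^{-1}\}\log n .
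\end{aligned}$$

The definitions of $\rho$ and $R$ give

$$n^{-1}\le n^{-1}S^{3/4}\log n\le\rho R, \tag{5.5}$$

and $\eta(w)\le4\eta(\kappa)\le4R$ because $1-\kappa^2\le2(1-\kappa)$. When $\rho\le1$ it follows that $|Q(w)|\le C\rho R$ and $V(w)^2\le C\rho R^2$. This proves (5.1). $\square$

PROOF OF THEOREM 4.1. For the filters (2.1) we have $\int\kappa=a/h$ and $N\equiv\int\kappa^2=b/h$, where

$$a=\Gamma(1+q),\qquad b=2^{-q}\,\Gamma(1+q),\qquad q\equiv1/p\in[0,\infty),$$

in the case of $K_p$ and $K_\infty$, and $(a,b)=(\tfrac34,\tfrac23)$ in the case of $L$. Put $\gamma\equiv\varepsilon/\{6(1+\varepsilon)\}$. The function $\Gamma(1+q)$ is positive and continuous, and grows faster than any exponential. Hence $b$ is bounded away from zero and $a\le Cb^{1+\gamma}$, uniformly in $q$. As $h\le\ell^{-4}\le1$, it follows that $N\ge\ell^4/C$ and $S\le CN^{1+\gamma}$. Thus, uniformly on $\mathscr K_n$,

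$$\rho\le CN^{-(1-3\gamma)/4}\log n\le C\ell^{-(1-3\gamma)}\log n=C(\log n)^{-\varepsilon/2}.$$

By Theorem 3.1 and (5.5), there is with probability 1 a sequence $\delta_n=O\{(\log n)^{-\varepsilon/4}\}$ such that, for all large $n$ and throughout $\mathscr K_n$,

$$|\mathrm{ISE}-\mathrm{MISE}|\le\delta_n\,\mathrm{MISE},\qquad |\mathrm{CV}-c_n-\mathrm{ISE}|\le\delta_n\,\mathrm{ISE},\qquad n^{-1}\le\delta_n\,\mathrm{ISE}.$$

Taking infima in the first inequality gives $|\mathrm{ISE}^*/\mathrm{MISE}^*-1|\le\delta_n$. The other two give

$$(1-\delta_n)\,\mathrm{ISE}^+\le\inf_{\mathscr K_n}(\mathrm{CV}-c_n)+n^{-1}\le(1+2\delta_n)\,\mathrm{ISE}^* .$$

Since $\mathrm{ISE}^+\ge\mathrm{ISE}^*$, the theorem follows. $\square$
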